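\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem*{nota}{Notation}
\newtheorem*{defi}{Definition}
\newtheorem*{con}{Convention}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\mathrm{NP}}

\begin{document}
\title{Approximating Integer Programs with Cyclic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transitive symmetry group makes a linear program trivial. We show that the corresponding integer program stays hard to approximate, even for the cyclic group and inequalities $x_i+x_j\le1$. For every $K$ there is a $\delta>0$ such that it is NP-hard, under quasi-polynomial reductions, to distinguish circulant graphs with stability number at least $\delta n$ from those with stability number at most $\delta n/K$. In particular, vertex cover has no approximation scheme on circulant graphs unless NP has quasi-polynomial algorithms. This holds although invariant quadratic programs such as Max-Cut are approximated, for every transitive group, by a fixed set of $n^{O(\log n)}$ points.
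\end{abstract}
\maketitle

\section{Introduction}

This paper takes up the study of integer programs with a transitive symmetry group, which was begun by Herr and B\"odi~\cite{HB}.

The linear relaxation of such a program on $n$ variables is solved by a multiple of the all-ones vector. Herr and B\"odi deduce that the integer optimum lies in one of $n$ consecutive layers $x_1+\dots+x_n=k$. For the alternating group, one test point per layer finds it. For smaller groups the number of test points explodes, and the natural retreat is approximation. Does transitivity at least allow us to locate the optimal layer up to an error of $\varepsilon n$?

Test points have since been developed into the theory of core points, see~\cite{BHJ,HRS1,HRS2}, and~\cite{SBB} for cyclic groups. On the negative side, Codenotti, Gerace and Vigna~\cite{CGV} prove that the clique problem, and hence the stable set problem, is NP-hard for circulant graphs. Godsil and Rooney~\cite{GR} extend this to other Cayley graphs. Both reductions place an arbitrary graph on a Sidon set, so the optimum is $O(\sqrt n)$. They say nothing about an error of $\varepsilon n$, or about approximating vertex cover. On the positive side, d'Orsi et al.~\cite{dOrsi} give an approximation scheme for sparsest cut on abelian Cayley graphs of low degree.

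We will answer the question in the negative, unless NP has quasi-polynomial algorithms. This happens already for the simplest transitive group and the simplest inequalities (Theorem~\ref{main}). The result is a PCP theorem with cyclic symmetry, and there is an obstacle to proving one. As Section~\ref{sec:test} shows, the problem has small circuits once an $\varepsilon$-fraction of the inequalities may be violated. The instance must therefore be hidden in constraints that almost never apply. Section~\ref{sec:pat} builds a translation-invariant proof system over a large alphabet. Section~\ref{sec:probe} reduces the alphabet by means of such rarely applying constraints, and Section~\ref{sec:cyc} passes to circulant graphs.

\section{Preliminaries}

Let $\Gamma$ be a finite abelian group, and let $S=-S$ be a subset of $\Gamma\setminus\{0\}$. We study the \emph{packing program}
\begin{equation}\label{IP}
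\begin{split}
&\max\enspace \textstyle\sum_{a\in\Gamma}x_a\\
&\mathrm{s.t.}\hspace{0.35cm} x_a+x_{a+s}\le1\quad(a\in\Gamma,\ s\in S),\qquad x\in\{0,1\}^\Gamma\enspace.
\end{split}
\end{equation}
The translations of $\Gamma$ are symmetries and act transitively on the variables. The feasible points are the stable sets of the Cayley graph $(\Gamma,S)$, and their complements are its vertex covers. For $\Gamma=\Z_n$ the graph is called \emph{circulant}.

\begin{nota}
The optimal value of~(\ref{IP}) divided by $|\Gamma|$ is denoted by $\alpha(\Gamma,S)$. For $\xi\in\R/\Z$, we write $\|\xi\|$ for the distance from $\xi$ to $0$. A \emph{character} is a homomorphism to $\R/\Z$.
\end{nota}

\begin{con}
\emph{Quasi-polynomial} in $n$ means $2^{(\log n)^{O(1)}}$. The \emph{density} of a subset is its relative size. Unless stated otherwise, random elements are uniform and independent.
\end{con}

We use the fact that a non-zero polynomial of total degree $d$ over $\F_p$ vanishes on a set of density at most $d/p$. We also quote two results. The first is the low-degree test, see~\cite{ALMSS,FS}.

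\begin{theo}\label{ldt}
There are a positive integer $c_0$ and a constant $\eta_0>0$ with the following property. Let $p\ge c_0d^3$ be prime and $f\colon\F_p^k\to\F_p$. For $u,y\in\F_p^k$, let $g_{u,y}$ be a univariate polynomial of degree at most $d$. If
\[\Pr_{u,y,\xi}\,[\,g_{u,y}(\xi)\ne f(u+\xi y)\,]\le\eta\le\eta_0\enspace,\]
then $f$ agrees with a polynomial of total degree at most $d$ outside a set of density at most $2\eta$.
\end{theo}

The second is the matrix Hoeffding inequality, see~\cite{Tropp}, Theorem~1.3.

\begin{theo}\label{hoeff}
The average of $s$ independent copies of a random symmetric $n\times n$ matrix of spectral norm at most $1$ differs from its expectation by more than $\varepsilon$ in spectral norm with probability at most $2n\exp(-s\varepsilon^2/32)$.
\end{theo}

\section{Test Sets}\label{sec:test}

We begin with what transitivity does achieve. The proof is the sampling argument of Alon and Roichman~\cite{AR}.

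\begin{theo}\label{testset}
Let $G\le \mathrm S_n$ be transitive, $n\geq2$ and $0<\varepsilon<1$. There is a set $T\subseteq\{0,1\}^n$ of size $n^{O(\varepsilon^{-2}\log n)}$ with the following property. For every $G$-invariant symmetric matrix $Q$ and every layer, the maximum of $x^tQx$ over the $0/1$-points of the layer is attained on $T$ up to an error of $\varepsilon|Q|$, where $|Q|=\sum_{i,j}|Q_{ij}|$.
\end{theo}
\begin{proof}
The group $G$ has at most $n$ orbits $O$ on the sets $\{i,j\}$, where $i=j$ is allowed. By transitivity, the symmetric $0/1$-matrix of $O$ has constant row sums. Scale it to a doubly stochastic matrix $M_O$. For $Q\ne0$, the matrix $nQ/|Q|$ is a convex combination of the matrices $\pm M_O$. By Theorem~\ref{hoeff}, it is within $\varepsilon/2$ in spectral norm of an average $Q'$ of $s=O(\varepsilon^{-2}\log n)$ of them. Hence,
\[\bigl|\,x^tQx-\tfrac{|Q|}{n}\,x^tQ'x\,\bigr|\le\varepsilon|Q|/2\qquad\text{for all }x\in\{0,1\}^n\enspace.\]
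There are at most $(2n)^s$ such averages $Q'$. Let $T$ contain a maximizer of each of them on each layer.
\end{proof}

Taking for $Q$ the Laplacian, we see that Max-Cut on circulant graphs is approximated within any factor $1+\varepsilon$ by circuits of quasi-polynomial size. So it has no hardness theorem of the kind we are aiming at, unless all of NP has such circuits. The negative of the adjacency matrix gives the obstacle mentioned in the introduction.

\begin{rem}
For every circulant graph on $\Z_n$, the test set of the cyclic group contains a point in the optimal layer of~(\ref{IP}) that violates at most an $\varepsilon$-fraction of the inequalities.
\end{rem}

\section{Patterns}\label{sec:pat}

We reduce from $3$-colorability. Let $X$ be a graph with vertex set $\{0,1\}^m$. Put $d=6m$, choose a prime $p$ between $c_0d^3$ and $2c_0d^3$, and let
\[W=\F_p^{2m}\enspace.\]
Note that $d/p\le1/36$. We split $u\in W$ into two halves $u',u''\in\F_p^m$. We also identify the vector space $W$ with a field $\F_p[\theta]$ of order $p^{2m}$.

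\subsection*{\textbf{Encoding a Coloring}}
The first step is a standard arithmetization, compare~\cite{BFL,BSS}. Let $E$ and $I$ be the multilinear polynomials on $W$ whose values on $\{0,1\}^{2m}$ indicate that $u'$ and $u''$ are adjacent, or equal, respectively. Put $r=2+6m$. We write the coordinates of $v\in\F_p^r$ as $v_1,v_2$ and $v_{ji}$, where $j\le3$ and $i\le2m$, and consider the equations
\begin{equation}\label{eqs}
\begin{split}
v_1^3-v_1&=\textstyle\sum_i v_{1i}(u_i^2-u_i)\enspace,\\
I(u)(v_1-v_2)&=\textstyle\sum_i v_{2i}(u_i^2-u_i)\enspace,\\
E(u)\bigl((v_1-v_2)^2-1\bigr)\bigl((v_1-v_2)^2-4\bigr)&=\textstyle\sum_i v_{3i}(u_i^2-u_i)\enspace.
\end{split}
\end{equation}

\begin{defi}
A \emph{certificate} is a polynomial map $f\colon W\to\F_p^r$ of total degree at most $d$ such that $f_1$ depends only on $u'$, $f_2$ depends only on $u''$, and $v=f(u)$ satisfies~(\ref{eqs}) for all $u\in W$.
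\end{defi}

\begin{lem}\label{cert}
If $X$ is $3$-colorable, then there is a certificate. For any certificate $f$, the restriction of $f_1$ to $\{0,1\}^m$ is a proper $3$-coloring of $X$.
\end{lem}
\begin{proof}
Use the colors $-1,0,1$, and let $f_1$ and $f_2$ be the multilinear extension of the coloring, in the variables $u'$ and $u''$, respectively. The left sides of~(\ref{eqs}) then have degree at most $6m$ and vanish on $\{0,1\}^{2m}$. Division by the polynomials $u_i^2-u_i$ leaves multilinear remainders that vanish on this cube and are therefore zero. The quotients are the remaining components of $f$.

Conversely, the right sides vanish on the cube. There the three equations say that $f_1$ takes the values $-1,0,1$, that $f_2$ is the same function as $f_1$, and that adjacent vertices receive different values.
\end{proof}

Now we spread a certificate over the group
\[A=W\times W\enspace,\]
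whose elements $a=(u,y)$ we call \emph{sites}. A translation-invariant constraint cannot know at which site it is applied. Therefore, every site has to declare its own position.

\begin{defi}
The set $R$ of \emph{views} consists of all tuples
\[(u,\ y,\ u+y,\ u+\theta y,\ u+1,\ v,\ v_1,\ v_2,\ g)\enspace,\]
where $u,y\in W$, the pair $(u,v)$ satisfies~(\ref{eqs}), and $g\colon u+\F_py\to\F_p^r$ is a map such that $g(u)=v$ and $\xi\mapsto g(u+\xi y)$ has degree at most $d$.
\end{defi}

We fix an encoding of the entries by elements of $\Sigma=\F_2^t$, where $t=m^{O(1)}$ depends only on $m$. Thus $R\subseteq\Sigma^9$. The set $R$ is not empty, as we see by taking $y=0$ and $u_1\notin\{0,1\}$. It is the only part of the construction that depends on the edges of $X$. Consider the following subgroups of $A$:
\begin{gather*}
U_1=U_5=U_6=\{u=0\},\qquad U_2=\{y=0\},\qquad U_3=\{u+y=0\},\\
U_4=\{u+\theta y=0\},\qquad U_7=\{u'=0\},\qquad U_8=\{u''=0\}\enspace.
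\end{gather*}
For $\tau\in\Sigma$, let $U_9(\tau)=\F_py\times\{0\}$ if $\tau$ encodes $y\in W$, and let $U_9(\tau)$ be trivial otherwise. Note that $U_9(\tau)\le U_2$. Finally, put $e=(1,0)\in A$.

\begin{defi}
A \emph{pattern} on a set $B\subseteq A$ is a map $\sigma=(\sigma_1,\dots,\sigma_9)\colon B\to R$ such that for all $a,a'\in B$,
\begin{enumerate}[(P1)]
\item $\sigma_j(a')=\sigma_j(a)$ if $j\le8$ and $a'-a\in U_j$,
\item $\sigma_9(a')=\sigma_9(a)$ if $a'-a\in U_9(\sigma_2(a))$,
\item $\sigma_1(a')=\sigma_5(a)$ if $a'-a=e$.
\end{enumerate}
\end{defi}

Restrictions and translates of patterns are patterns. In (P2), the direction of the comparison is read from the pattern itself. This gives us access to lines of all directions although only translations are available.

\begin{rem}\label{patcomplete}
If $X$ is $3$-colorable, then there is a pattern on all of $A$. Given a certificate $f$, assign to the site $(u,y)$ the view with these $u$ and $y$, with $v=f(u)$, and with $g$ the restriction of $f$ to $u+\F_py$.
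\end{rem}

\subsection*{\textbf{Recovering the Positions}}
Put $\eta_1=\min(\eta_0/7,\,1/100)$. We first show that the declared positions are correct up to one translation. The argument follows the linearity test of~\cite{BLR}.

\begin{lem}\label{pos}
A pattern on a set of density at least $1-\eta_1$ can be restricted and translated to a pattern on a set of density at least $1-7\eta_1$ on which $\sigma_1(u,y)=u$ and $\sigma_2(u,y)=y$.
\end{lem}
\begin{proof}
Write $\eta=\eta_1$. By (P1), there are maps $\lambda,\mu\colon W\to W$ with $\sigma_1(u,y)=\lambda(u)$ and $\sigma_2(u,y)=\mu(y)$ on $B$. Fix $s\in W$. With probability at least $1-2\eta$, both $(u,y)$ and $(u+s,y-s)$ lie in $B$. Then they share $\sigma_3$, so
\[\lambda(u+s)-\lambda(u)=\mu(y)-\mu(y-s)\enspace.\]
Fixing the best $y$, we find a value $L(s)$ that the left side takes with probability at least $1-2\eta$. The right side then takes it with probability at least $1-4\eta$. Since $6\eta<1$, the identity
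\[\lambda(u+s+s')-\lambda(u)=\bigl(\lambda(u+s+s')-\lambda(u+s)\bigr)+\bigl(\lambda(u+s)-\lambda(u)\bigr)\]
shows that $L$ is additive. In the same way, $\sigma_4$ gives
\[\lambda(u+\theta s)-\lambda(u)=\theta\bigl(\mu(y)-\mu(y-s)\bigr)\]
with probability at least $1-2\eta$. As $8\eta<1$, we get $L(\theta s)=\theta L(s)$. By (P3), we have $\lambda(u+1)=\lambda(u)+1$ with probability at least $1-2\eta$, so $L(1)=1$. Hence, $L$ is the identity of $W=\F_p[\theta]$.

Now let $s$ be random as well. Then $\lambda(u)-u$ has the same value at two independent points with probability at least $1-2\eta$. So it equals a constant $\gamma$ with at least this probability. Likewise, $\mu(y)-y$ equals a constant $\gamma'$ with probability at least $1-4\eta$. Delete the other sites and translate by $(\gamma,\gamma')$.
\end{proof}

\begin{theo}\label{patsound}
A pattern on a set of density at least $1-\eta_1$ yields a proper $3$-coloring of $X$. The coloring is obtained from the pattern without reference to $X$.
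\end{theo}
\begin{proof}
Write $\eta=\eta_1$, and let $\sigma$ on $B$ be the pattern provided by Lemma~\ref{pos}. By (P1), there is a map $f\colon W\to\F_p^r$ with $\sigma_6(u,y)=f(u)$ on $B$. By (P2), all sites of $B$ in $(u+\F_py)\times\{y\}$ carry the same map $g$ as their ninth entry. Put $g_{u,y}(\xi)=g(u+\xi y)$, or $g_{u,y}=0$ if there is no such site. Then $g_{u,y}(\xi)=f(u+\xi y)$ whenever $(u+\xi y,y)\in B$, which has probability at least $1-7\eta$.

By Theorem~\ref{ldt}, for each $w\in\F_p^r$ the function $w^tf$ agrees with a polynomial $P_w$ of degree at most $d$ outside density $14\eta$. The polynomial $P_{w+w'}-P_w-P_{w'}$ vanishes on density at least $1-42\eta>d/p$, so it is zero. Hence, $P_w=w^tP$ for a polynomial map $P$ of degree at most $d$. Averaging over $w$ gives $(1-1/p)\Pr[f\ne P]\le14\eta$. Therefore, $\sigma_6(u,y)=P(u)$ on a subset of $B$ of density at least $1-22\eta$ in $A$.

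For $v=P(u)$, the equations~(\ref{eqs}) have degree at most $5d$ and hold on density at least $1-22\eta>5d/p$. So they hold everywhere. By (P1) for $j=7$, the polynomial $P_1$ has the same value at two random points with a common first half with probability at least $1-44\eta>d/p$. So it depends only on $u'$. Likewise, $P_2$ depends only on $u''$. Thus $P$ is a certificate, and Lemma~\ref{cert} applies.
\end{proof}

\section{Probes}\label{sec:probe}

Our next aim is to replace $\Sigma$ by an alphabet of constant size. We represent each symbol by a character, and we recognize it by a shift that changes this character a lot and all the others only a little. Nearly orthogonal shifts of this kind were used by Fischer et al.~\cite{Fischer} to construct Ruzsa--Szemer\'edi graphs. We need in addition that no other character can imitate the chosen ones.

\begin{lem}\label{probe}
There are an integer $D=O(t^2)$ and, for $\sigma\in\Sigma$, characters $\chi_\sigma$ and elements $\pi_\sigma$ of the group $Z=(\Z_{2D})^D$ with the following properties.
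\begin{enumerate}[(i)]
\item We have $\chi_\sigma(\pi_\sigma)=1/2$, and $\|\chi_\sigma(\pi_\tau)\|\le1/20$ for $\tau\ne\sigma$.
\item Let $\chi$ be a character such that for every $z\in Z$ there is a $\sigma\in\Sigma$ with $\|\chi(z)-\chi_\sigma(z)\|\le1/8$. Then $\chi$ is one of the $\chi_\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
We use a code from~\cite{AGHP}. Let $q$ be the least power of two with $q\ge10t$, and $D=q^2$. Regard $\sigma$ as a polynomial over $\F_2$ of degree less than $t$. The words $(\mathrm{Tr}(w\,\sigma(x)))_{x,w\in\F_q}$ form a linear code $C\le\F_2^D$. Let $\pi_\sigma\in\{\pm1\}^D$ arise from the word of $\sigma$ by $b\mapsto(-1)^b$, and put $\chi_\sigma(z)=\pi_\sigma^tz/(2D)$. The product $\pi_\sigma^t\pi_\tau$ is $q$ times the number of zeros of $\sigma-\tau$ in $\F_q$. This proves~(i).

For (ii), write $\chi(z)=c^tz/(2D)$. Applied to the multiples of the $i$-th unit vector, the assumption says that the two sets
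\[\{k\in\Z_{2D}\,:\,\|k(c_i\mp1)/(2D)\|\le1/8\}\]
cover $\Z_{2D}$. A subgroup of $\R/\Z$ of order $h\ge2$ has $2\lfloor h/8\rfloor+1\le h/2$ elements within distance $1/8$ of $0$. So if $c_i\ne\pm1$, both sets have density at most $1/2$. Since both contain $0$, they do not cover. Hence, $c_i=(-1)^{b_i}$ for some $b\in\{0,1\}^D$.

Let $w\in\{0,1\}^D$ be a word of the dual code $C^\perp$, of weight $|w|$, and put $z=(D/2)w$. Then $\chi(z)=|w|/4-b^tw/2$, whereas $\chi_\sigma(z)=|w|/4$ for all $\sigma$. Therefore, $b^tw$ is even, and we conclude that $b\in C$.
\end{proof}

We now work in the group
\[\Gamma=A\times Z^9\enspace,\]
and we put $\rho=1/1000$.

\begin{defi}
A \emph{label} consists of a $9\times9$ matrix $\ell$ with entries in $\rho\Z/\Z$ and a color $\kappa\in\{0,1,2\}$. A labeling of a subset of $\Gamma$ is \emph{admissible} if the labels $(\ell,\kappa)$ and $(\ell',\kappa')$ of any two of its points $(a,z)$ and $(a',z')$ obey the following rules.
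\begin{enumerate}[(R1)]
\item If $a'=a$, then there is a view $\sigma\in R$ such that
\[\|\ell'_{ji}-\ell_{ji}-\chi_{\sigma_j}(z_i'-z_i)\|\le\rho\qquad\text{for all }i,j\enspace.\]
\item If $z'=z$, $j\le8$ and $a'-a\in U_j$, then $\ell'_{j1}=\ell_{j1}$.
\item If $z'-z=(\pi_\tau,0,\dots,0)$ and $a'-a\in U_9(\tau)$ for some $\tau\in\Sigma$, and if $\|\ell'_{21}-\ell_{21}\|\ge1/4$, then $\ell'_{92}=\ell_{92}$.
\item If $z'=z$ and $a'-a=e$, then $\ell'_{11}=\ell_{51}$ and $\kappa'\ne\kappa$.
\end{enumerate}
\end{defi}

The number of labels is an absolute constant, and the rules depend only on the difference of the two points. The colors will be needed in Section~\ref{sec:cyc}.

\begin{lem}\label{labcomplete}
If $X$ is $3$-colorable, then all of $\Gamma$ has an admissible labeling.
\end{lem}
\begin{proof}
Let $\sigma$ be the pattern of Remark~\ref{patcomplete}. At the point $(a,z)$, let $\ell_{ji}$ be $\chi_{\sigma_j(a)}(z_i)$, rounded down to a multiple of $\rho$. Let $\kappa=\kappa(a)$ be a proper $3$-coloring of the cycles $a,a+e,a+2e,\dots$\,. Then (R1) holds with the view $\sigma(a)$, and (R2) and (R4) follow from (P1) and (P3).

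In the situation of (R3), we have $\sigma_2(a')=\sigma_2(a)$ because $U_9(\tau)\le U_2$. So $\ell'_{21}-\ell_{21}$ is within $\rho$ of $\chi_{\sigma_2(a)}(\pi_\tau)$. By Lemma~\ref{probe}(i), its norm can reach $1/4$ only if $\sigma_2(a)=\tau$. In that case (P2) gives $\sigma_9(a')=\sigma_9(a)$, and $z_2'=z_2$ implies $\ell'_{92}=\ell_{92}$.
\end{proof}

\subsection*{\textbf{Reading a View}}
Consider any admissible labeling. We call a site $a$ \emph{good} if the set $Y$ of all $z\in Z^9$ for which $(a,z)$ is labeled has density at least $999/1000$. A point $z\in Y$ is \emph{typical} at $a$ if, for each $i$, the set $Y$ contains at least $9/10$ of the points $w\in Z^9$ with $w_i=z_i$. By Markov's inequality, the points of $Z^9$ that are not typical at a good site have density at most $1/1000+9/100<1/10$.

\begin{lem}\label{read}
For every good site $a$ there is a view $\sigma(a)\in R$ such that
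\begin{equation}\label{decode}
\|\ell_{ji}(a,z')-\ell_{ji}(a,z)-\chi_{\sigma_j(a)}(z_i'-z_i)\|\le43\rho
\end{equation}
for all $i,j$ and all $z,z'$ that are typical at $a$.
\end{lem}
\begin{proof}
Fix $j$, and write $\Delta_i(w,w')=\ell_{ji}(a,w')-\ell_{ji}(a,w)$ for $w,w'\in Y$. Rule (R1) has two consequences:
\begin{alignat}{2}
\|\Delta_i(w,w')\|&\le\rho&&\quad\text{if }w_i'=w_i\enspace,\label{same}\\
\|\Delta_i(w,w')-\Delta_k(w,w')\|&\le2\rho&&\quad\text{if }w_i'-w_i=w_k'-w_k\enspace.\label{parallel}
\end{alignat}

Let $z,z',\tilde z,\tilde z'$ be typical, with $z_i'-z_i=\tilde z'_l-\tilde z_l=s$. Choose $k\notin\{i,l\}$ and a random $v\in Z^9$. Let $w$ arise from $v$ by setting the $i$-th entry to $z_i$. Let $w'$ arise from $v$ by setting the $i$-th entry to $z_i'$ and adding $s$ to the $k$-th entry. Define $\tilde w,\tilde w'$ in the same way from $\tilde z_l,\tilde z_l'$ and the $l$-th entry. Each of these four points lies in $Y$ with probability at least $9/10$, so for some $v$ they all do. By~(\ref{same}) and~(\ref{parallel}), consecutive terms of the sequence
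\[\Delta_i(z,z'),\ \Delta_i(w,w'),\ \Delta_k(w,w'),\ \Delta_k(\tilde w,\tilde w'),\ \Delta_l(\tilde w,\tilde w'),\ \Delta_l(\tilde z,\tilde z')\]
differ by at most $2\rho$. Every element of $Z^9$ is a difference of typical points, since these have density above $1/2$. Hence, there is a map $h\colon Z\to\R/\Z$ with
\[\|\Delta_i(z,z')-h(z_i'-z_i)\|\le10\rho\]
for all $i$ and all typical $z,z'$.

Apply (R1) to typical points with difference $(s,s',s+s',0,\dots,0)$. It shows that $h(s)+h(s')-h(s+s')$ is represented by a real number $b(s,s')$ of absolute value at most $33\rho$. We remove this defect by averaging, as in~\cite{Kazhdan}. The number
\[b(s,s')+b(s+s',s'')-b(s',s'')-b(s,s'+s'')\]
is an integer of absolute value at most $132\rho$, so it is zero. Let $\beta(s)$ be the mean of $b(s,\cdot)$. Averaging over $s''$ gives $b(s,s')=\beta(s)+\beta(s')-\beta(s+s')$. Thus $\chi^{(j)}=h-\beta$ is a character, and it satisfies~(\ref{decode}) in place of $\chi_{\sigma_j(a)}$.

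Together with (R1), this shows that for every $(s_1,\dots,s_9)\in Z^9$ there is a view $\sigma\in R$ with
\[\|\chi^{(j)}(s_j)-\chi_{\sigma_j}(s_j)\|\le44\rho<1/8\qquad\text{for all }j\enspace.\]
By Lemma~\ref{probe}(ii), we have $\chi^{(j)}=\chi_{\tau_j}$ for some $\tau_j\in\Sigma$. For the choice $s_j=\pi_{\tau_j}$, Lemma~\ref{probe}(i) forces $\sigma_j=\tau_j$ for all $j$. Therefore, $(\tau_1,\dots,\tau_9)\in R$.
\end{proof}

Evaluating at $\pi_\sigma$ and using Lemma~\ref{probe}(i) once more, we obtain a criterion for equality.

\begin{rem}\label{equal}
If $\|\chi_\sigma(s)-\chi_\tau(s)\|\le86\rho$ for all $s\in Z$, then $\sigma=\tau$. In particular, the view $\sigma(a)$ in Lemma~\ref{read} is determined by the labeling alone.
\end{rem}

\begin{theo}\label{labsound}
Put $\eta_2=\eta_1/1000$. For an admissible labeling of a set of density at least $1-\eta_2$, the good sites have density at least $1-\eta_1$, and $a\mapsto\sigma(a)$ is a pattern on them.
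\end{theo}
\begin{proof}
The first claim is Markov's inequality. Let $a,a'$ be good sites and $s\in Z$.

Suppose that $a'-a\in U_j$ with $j\le8$. Choose $z$ such that $z$ and $z+(s,0,\dots,0)$ are typical at both sites. By (R2), the entry $\ell_{j1}$ is the same at $a$ and $a'$ for both points. So~(\ref{decode}) gives $\|\chi_{\sigma_j(a)}(s)-\chi_{\sigma_j(a')}(s)\|\le86\rho$, and (P1) follows from Remark~\ref{equal}. In the same way, (P3) follows from (R4).

Finally, suppose that $a'-a\in U_9(\tau)$, where $\tau=\sigma_2(a)$, and put $\pi=(\pi_\tau,0,\dots,0)$. For more than $7/10$ of all $z$, the points $z$ and $z+\pi$ are typical at $a$, and $z+\pi$ is typical at $a'$. For such $z$, rule (R2) with $j=2$ gives
\[\ell_{21}(a',z+\pi)-\ell_{21}(a,z)=\ell_{21}(a,z+\pi)-\ell_{21}(a,z)\enspace,\]
and by~(\ref{decode}) this is within $43\rho$ of $1/2$. Hence, (R3) applies, and $\ell_{92}(a',z+\pi)=\ell_{92}(a,z)$. Choose two such points $z$ with difference $(0,s,0,\dots,0)$ and subtract the two equations. By~(\ref{decode}), we get $\|\chi_{\sigma_9(a)}(s)-\chi_{\sigma_9(a')}(s)\|\le86\rho$. This proves (P2).
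\end{proof}

\section{Cyclic Actions}\label{sec:cyc}

It remains to turn labelings into stable sets and $\Gamma$ into a cyclic group.

\subsection*{\textbf{Reducing to One Orbit}}
Number the labels $1,\dots,N$. For $s\in\Gamma\setminus\{0\}$, let $\Lambda_s$ be the set of pairs of labels that an admissible labeling may give to two points $x$ and $x+s$. Then $\Lambda_{-s}$ is the transpose of $\Lambda_s$. Rule (R4) excludes equal labels, and the other rules depend only on $\ell'-\ell$. This gives the following property.

\begin{rem}\label{diag}
Each $\Lambda_s$ contains either all or none of the pairs $(i,i)$.
\end{rem}

We apply the Sidon set argument of~\cite{CGV} to the labels only, so that it costs just a constant factor in density. Put $M=4^{N+1}$. Let $S\subseteq\Gamma\times\Z_M$ consist of all $(0,k)$ with $k\ne0$, and of all $(s,k)$ with $s\ne0$ and
\[k\notin\{4^j-4^i\,:\,(i,j)\in\Lambda_s\}\enspace.\]

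\begin{lem}\label{sidon}
The largest density of a subset of $\Gamma$ with an admissible labeling is equal to $M\cdot\alpha(\Gamma\times\Z_M,S)$.
\end{lem}
\begin{proof}
An admissible labeling $x\mapsto i(x)$ gives the stable set $\{(x,4^{i(x)})\}$. Conversely, a stable set is the graph of a partial map $F\colon\Gamma\to\Z_M$ any two of whose values differ by an element of $H-H$, where $H=\{4,\dots,4^N\}$. Note that a sum of at most three elements of $H$ determines its summands in $\Z_M$.

Fix a value $k_0$ of $F$. Every other value is $k_0+4^i-4^j$ for a unique pair $(i,j)$ with $i\ne j$. For two distinct such pairs $(i,j)$ and $(i',j')$, there are $g\ne h$ with
\[4^i+4^{j'}+4^h=4^{i'}+4^j+4^g\enspace.\]
Either $h=i'$, which forces $j=j'$, or $h=j$, which forces $i=i'$. So any two pairs agree in one position, and hence all pairs agree in the same position. Therefore, the values of $F$ lie in a set $c+H$ or $c-H$. The negative of a stable set is stable, so we may assume that $F(x)=c+4^{i(x)}$.

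Let $x\ne x'$ be in the domain of $F$. Then $4^{i(x')}-4^{i(x)}=4^j-4^i$ for some $(i,j)\in\Lambda_{x'-x}$. If $i(x)\ne i(x')$, this pair is $(i(x),i(x'))$. Otherwise $i=j$, and Remark~\ref{diag} applies. Thus $x\mapsto i(x)$ is admissible.
\end{proof}

The gap can be widened by lexicographic powers, under which the stability number is multiplicative.

\begin{rem}\label{power}
For a Cayley graph $(\Gamma',S')$, let $S'^{(h)}$ be the set of all $x\in\Gamma'^h\setminus\{0\}$ whose first non-zero entry lies in $S'$. Then $\alpha(\Gamma'^h,S'^{(h)})=\alpha(\Gamma',S')^h$.
\end{rem}

\subsection*{\textbf{Reducing to the Cyclic Group}}
Let $\Gamma'=\Z_{m_1}\times\dots\times\Z_{m_k}$ with all $m_i\le\mu$, and put $b=2k\mu$. For $x\in\Z^k$, let $\bar x$ be its image in $\Gamma'$, and $\psi(x)=\sum_ix_ib^{i-1}$. Given a Cayley graph $(\Gamma',S')$, we define
\[S^*=\{\psi(x)\,:\,\bar x\in S',\ |x_i|<m_i\text{ for all }i\}\subseteq\Z\enspace.\]

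\begin{lem}\label{cyclic}
For every $n\ge2b^k$, we have
\[\alpha(\Gamma',S')/8\le\alpha(\Z_n,S^*)\le\alpha(\Gamma',S')\enspace.\]
\end{lem}
\begin{proof}
If $x\ne0$ and all $|x_i|<b$, then $0<|\psi(x)|<b^k$. So the circulant graph has no loops, and $\psi$ maps the box $\prod_i\{0,\dots,m_i-1\}$ injectively to $\Z_n$. The image and all its translates carry a copy of the graph $(\Gamma',S')$. Averaging over the translates gives the upper bound.

Now let $J$ be the set of all $x\in\{0,\dots,b-\mu-1\}^k$ for which $\bar x$ lies in a fixed maximum stable set of $(\Gamma',S')$. After a suitable translation of this stable set,
\[|J|\ge\alpha(\Gamma',S')(b-\mu)^k\ge\alpha(\Gamma',S')\,b^k/2\enspace.\]
If $x,x'\in J$ and $\psi(x)-\psi(x')=\psi(w)$ with all $|w_i|<\mu$, then $x-x'=w$, so $\bar w\notin S'$. Hence, $\psi(J)\subseteq[0,b^k)$ has no difference in $S^*$. Take the translates of $\psi(J)$ by $2b^kj$ for $0\le j<\lfloor n/(2b^k)\rfloor$. There are at least $n/(4b^k)$ of them, and points of different translates have cyclic distance greater than $b^k$. Their union is stable and gives the lower bound.
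\end{proof}

\subsection*{\textbf{A PCP Theorem for the Cyclic Group}}
We can now assemble the reduction.

\begin{theo}\label{main}
For every $K>1$ there are a constant $\delta>0$ and a deterministic algorithm with the following property. Given a graph $X$ on $2^m$ vertices, it computes in time $2^{m^{O(1)}}$ a finite set $S^*=-S^*$ of integers and a number $n_0=2^{m^{O(1)}}$, depending only on $m$ and $K$, such that for all $n\ge n_0$,
\[
\begin{cases}
\alpha(\Z_n,S^*)\ge\delta&\text{if $X$ is $3$-colorable}\enspace,\\
\alpha(\Z_n,S^*)\le\delta/K&\text{otherwise}\enspace.
\end{cases}
\]
\end{theo}
\begin{proof}
If $X$ is $3$-colorable, then $\alpha(\Gamma\times\Z_M,S)=1/M$ by Lemmas~\ref{labcomplete} and~\ref{sidon}. Otherwise, Theorems~\ref{patsound} and~\ref{labsound} and Lemma~\ref{sidon} show that this value is less than $(1-\eta_2)/M$. Choose $h$ with $(1-\eta_2)^h\le1/(8K)$, and put $\delta=M^{-h}/8$. Now apply Remark~\ref{power} and Lemma~\ref{cyclic}.

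The group $(\Gamma\times\Z_M)^h$ is a product of $h(4m+9D+1)=m^{O(1)}$ cyclic groups of orders $p$, $2D$ and $M$. Hence, its order and $n_0=2b^k$ are at most $2^{m^{O(1)}}$. The same bound holds for $|\Sigma|^9$, so the field $W$ and the sets $R$, $\Lambda_s$ and $S^*$ can be found by enumeration.
\end{proof}

Since $3$-colorability is NP-complete, the case $K=2$ answers our question. The optimal layer is either at least $\delta n$ or at most $\delta n/2$. Accordingly, a smallest vertex cover has either at most $(1-\delta)n$ or at least $(1-\delta/2)n$ elements.

\begin{cor}\label{noptas}
There is an $\varepsilon>0$ with the following property, unless every problem in $\NP$ can be solved in quasi-polynomial time. No quasi-polynomial algorithm determines the optimal layer of~(\ref{IP}) for $\Gamma=\Z_n$ up to an error of $\varepsilon n$, and none approximates vertex cover on circulant graphs within the factor $1+\varepsilon$. This remains true if $n$ is required to be prime.
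\end{cor}

The reduction also shows, without any assumption on NP, that Theorem~\ref{testset} has no analogue for packing programs.

\begin{cor}\label{notest}
For every $K>1$ there is a $c>0$ such that the following holds for all large $n$. Suppose that $T\subseteq\{0,1\}^n$ contains, for every program~(\ref{IP}) on $\Z_n$, a feasible point whose value exceeds $1/K$ times the optimum. Then $|T|\ge\exp\exp((\log n)^c)$.
\end{cor}
\begin{proof}
Choose $m\ge(\log n)^{\Omega(1)}$ with $n_0\le n$ in Theorem~\ref{main}. There are at least $3^{2^m-3}$ partitions of $\{0,1\}^m$ into three non-empty parts. For each of the corresponding complete tripartite graphs, $T$ contains a stable set of density greater than $\delta/K$ in its circulant graph. We claim that these sets are distinct.

Suppose that one set serves two such graphs $X$ and $X'$. Then it is stable in the union of the two circulant graphs. By Remark~\ref{diag} and the uniqueness of non-zero differences $4^j-4^i$, this union is the graph that the constructions of this section produce from the relations $\Lambda_s\cap\Lambda_s'$. Hence, some set of density at least $1-\eta_2$ has a labeling that is admissible for both $X$ and $X'$. By Remark~\ref{equal} and Theorem~\ref{labsound}, it gives one pattern for both graphs, and Theorem~\ref{patsound} gives a common $3$-coloring. Therefore, $X=X'$.
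\end{proof}

\section{Conclusion}

For approximation, the worth of transitive symmetry depends on the kind of constraint. If pairs of variables interact only through the objective, a quasi-polynomial list of points, fixed once for the group, is nearly optimal for all invariant programs. If they interact through inequalities that must all hold, then no such list exists for the cyclic group. Moreover, the $n$ layers of Herr and B\"odi cannot be narrowed down efficiently to $\varepsilon n$ layers, unless NP has quasi-polynomial algorithms.

Our reduction is not polynomial, and we have made no attempt to obtain a good value of $\varepsilon$. It remains open whether Corollary~\ref{noptas} holds for polynomial time under the assumption $\mathrm P\ne\NP$ alone. The probes of Lemma~\ref{probe} also need elements of unbounded order, so the method does not cover the groups $\Z_2^k$.

\begin{thebibliography}{99}

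\bibitem{AGHP}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta, \emph{Simple constructions of almost $k$-wise independent random variables}, Random Structures Algorithms \textbf{3} (1992), 289--304.

\bibitem{AR}
N.~Alon and Y.~Roichman, \emph{Random Cayley graphs and expanders}, Random Structures Algorithms \textbf{5} (1994), 271--284.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, \emph{Proof verification and the hardness of approximation problems}, J. ACM \textbf{45} (1998), 501--555.

\bibitem{BFL}
L.~Babai, L.~Fortnow, and C.~Lund, \emph{Non-deterministic exponential time has two-prover interactive protocols}, Comput. Complexity \textbf{1} (1991), 3--40.

\bibitem{BSS}
E.~Ben-Sasson and M.~Sudan, \emph{Short PCPs with polylog query complexity}, SIAM J. Comput. \textbf{38} (2008), 551--607.

\bibitem{BLR}
M.~Blum, M.~Luby, and R.~Rubinfeld, \emph{Self-testing/correcting with applications to numerical problems}, J. Comput. System Sci. \textbf{47} (1993), 549--595.

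\bibitem{BHJ}
R.~B\"odi, K.~Herr, and M.~Joswig, \emph{Algorithms for highly symmetric linear and integer programs}, Math. Program. \textbf{137} (2013), 65--90.

\bibitem{CGV}
B.~Codenotti, I.~Gerace, and S.~Vigna, \emph{Hardness results and spectral techniques for combinatorial problems on circulant graphs}, Linear Algebra Appl. \textbf{285} (1998), 123--142.

\bibitem{dOrsi}
T.~d'Orsi, C.~Jones, J.~Ruotolo, S.~Vadhan, and J.~Zhang, \emph{Sparsest cut and eigenvalue multiplicities on low degree Abelian Cayley graphs}, arXiv:2412.17115.

\bibitem{Fischer}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky, \emph{Monotonicity testing over general poset domains}, Proc. 34th ACM Symposium on Theory of Computing, 2002, pp.~474--483.

\bibitem{FS}
K.~Friedl and M.~Sudan, \emph{Some improvements to total degree tests}, Proc. 3rd Israel Symposium on the Theory of Computing and Systems, 1995, pp.~190--198.

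\bibitem{GR}
C.~Godsil and B.~Rooney, \emph{Hardness of computing clique number and chromatic number for Cayley graphs}, arXiv:1502.00965.

\bibitem{HB}
K.~Herr and R.~B\"odi, \emph{Symmetries in integer programs}, arXiv:0908.3331.

\bibitem{HRS1}
K.~Herr, T.~Rehn, and A.~Sch\"urmann, \emph{Exploiting symmetry in integer convex optimization using core points}, arXiv:1202.0435.

\bibitem{HRS2}
K.~Herr, T.~Rehn, and A.~Sch\"urmann, \emph{On lattice-free orbit polytopes}, arXiv:1401.3638.

\bibitem{Kazhdan}
D.~Kazhdan, \emph{On $\varepsilon$-representations}, Israel J. Math. \textbf{43} (1982), 315--323.

\bibitem{SBB}
N.~Shahverdi, S.~Banihashemi, and D.~Bremner, \emph{Outer approximations of core points for integer programming}, arXiv:2007.10863.

\bibitem{Tropp}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012), 389--434.

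\end{thebibliography}
\end{document}
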